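\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\ve}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sn}{S_{\mathrm{near}}}
\newcommand{\Sf}{S_{\mathrm{far}}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

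\title{Pinsker Inequalities for Petz $f$-Divergences with Convex $f$: Universal Bounds and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Pinsker inequalities are usually derived from data processing, which a Petz $f$-divergence satisfies when $f$ is operator convex. We study all convex $f$ with $f(1)=0$. We determine the least Petz $f$-divergence between finite-dimensional states at a given trace distance, up to rescaling the distance by an absolute constant. In particular, every classical Pinsker inequality holds for the Petz divergence after losing an absolute constant factor. We then prove, using $\mathrm{MIP}^*=\mathrm{RE}$, that it is undecidable whether a valid classical Pinsker inequality holds for the Petz divergence with no loss. This is already so for strictly convex rational functions $f$ arbitrarily close to the generator of the triangular discrimination. Thus qubits give the optimal constant up to an absolute factor, but no algorithm approximates it to arbitrary precision for every such $f$.
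\end{abstract}

\section{Introduction}

A bound on a divergence is usually a step toward a statement about what an observer can detect. In cryptography, one bounds a relative entropy to conclude that no test separates a real system from an ideal one. For Markov chains, one shows that a divergence decays to conclude that the chain has mixed. In both cases the last step is a Pinsker inequality, which bounds the divergence below in terms of the total variation or trace distance.

Classically, this step is well understood. One applies the best test and uses data processing, which leaves a problem about two biased coins. The same argument works for any quantum $f$-divergence that satisfies data processing. George, Zheng, and Bansal \cite{GZB} ask whether divergences can be related by simple and general methods, and they give such methods for twice-differentiable convex $f$. For Petz $f$-divergences their results have two different scopes. Their comparison with the $\chi^2$-divergence does not need operator convexity, a point they emphasize. Their Pinsker inequality does, and so do the ergodic results built on it.

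Operator convex functions are analytic, so they form a small part of the classical theory. This leaves two questions about a general convex $f$.
\begin{enumerate}
\item Is there a general method for quantum Pinsker inequalities that does not use data processing?
\item Can any general method give the sharp inequality, as the reduction to coins does classically?
\end{enumerate}
We answer the first question positively and the second negatively.

\paragraph{Summary of Results}
\begin{enumerate}
\item In Section~\ref{sec:universal} we attach to every convex $f$ with $f(1)=0$ an explicit function $\Gamma_f$. We show that the least Petz divergence between finite-dimensional states at trace distance $t\in(0,1)$ lies between $\Gamma_f(c_0t)$ and $\Gamma_f(t)$, where $c_0>0$ is absolute (Theorem~\ref{thm:curve}). The upper bound comes from qubits. Hence the classical and quantum Pinsker constants agree up to the factor $c_0^2$.
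\item In Section~\ref{sec:undecidable} we compute from any Turing machine a strictly convex rational function $f$ for which $D_f\ge\TV^2$ holds classically. The inequality $\ol D_f\ge\TD^2$ holds for all finite-dimensional states if and only if the machine does not halt (Theorem~\ref{thm:undecidable}). It follows that there is no computable bound on the dimension of a counterexample. It also follows that some Pinsker inequality holds for all density matrices and fails on a tracial von Neumann algebra.
\end{enumerate}
The second result necessarily involves functions that are not operator convex. The gap between its two cases is computable, but it shrinks as the machine grows.

\subsection{Relation to Previous Work}
\begin{enumerate}
\item \textit{Classical Inequalities:} Sharp Pinsker inequalities for $f$-divergences were studied by Gilardoni \cite{Gil}. Harremo\"es and Vajda \cite{HV} and Guntuboyina, Saha, and Schiebinger \cite{GSS} reduced inequalities among finitely many $f$-divergences to alphabets of bounded size. Our results say that the quantum Pinsker problem has an approximate reduction of this kind and no exact one.

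\item \textit{Quantum Inequalities:} The measurement argument goes back to Hiai, Ohya, and Tsukada \cite{HOT} and is stated for all monotone quantum $f$-divergences in \cite{GZB}. More recent Pinsker-type and reverse Pinsker inequalities appear in \cite{LBR,WKS}, optimal dimension-independent bounds in \cite{Gour}, and applications to contraction rates in \cite{TTG}. We know of no earlier lifting theorem for all convex $f$. We use the Nussbaum--Szko\l a distributions \cite{NS}, the Cauchy--Schwarz bound on trace distance from \cite{Temme}, and the integration over spectral projections used by Connes \cite{Connes}.

\item \textit{Undecidability:} Linear inequalities are undecidable for graph homomorphism densities \cite{HN}. Recent preprints prove undecidability of linear information inequalities \cite{Bag} and uncomputability of quantum capacity \cite{Xiao}. Our problem has only two states and one convex function of one variable. Its hardness comes from the theorem of Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY}. Representing a game by projections that obey orthogonality relations and sum to a multiple of the identity is an idea of Man\v{c}inska, Roberson, and Varvitsiotis \cite{MRV}; see \cite{MSS} for a gap-preserving reduction. Our contribution is to force such projections out of any violation of one Pinsker inequality while keeping $f$ convex.
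\end{enumerate}

\section{Notation and Background}

Hilbert spaces are finite-dimensional except in Corollary~\ref{cor:vn}. We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Schatten norms and $\TD(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Its classical case is $\TV$. A \emph{symmetry} is a Hermitian unitary. We work with full-rank states. The Petz divergence of singular states is defined by adding a vanishing multiple of $I$ to both \cite{HM}, so our lower bounds pass to them in the limit.

\begin{definition}
A \emph{generator} is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. For states with spectral decompositions $\rho=\sum_i\lambda_iP_i$ and $\sigma=\sum_j\mu_jQ_j$, the Petz $f$-divergence \cite{Petz} is
\[
\ol D_f(\rho\|\sigma)=\sum_{i,j}\mu_jf(\lambda_i/\mu_j)\Tr[P_iQ_j].
\]
On commuting states it is the classical divergence $D_f$. The classical and quantum Pinsker constants are
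\[
K_f=\inf_{\mathbf p\ne\mathbf q}\frac{D_f(\mathbf p\|\mathbf q)}{\TV(\mathbf p,\mathbf q)^2},\qquad
\ol K_f=\inf_{\rho\ne\sigma}\frac{\ol D_f(\rho\|\sigma)}{\TD(\rho,\sigma)^2},
\]
where the infima range over all finite dimensions.
\end{definition}

We always have $\ol K_f\le K_f$, and data processing gives equality for operator convex $f$. In the notation of \cite{GZB}, $L_f/2$ is a lower bound on $K_f$.

It is convenient to replace $f$ by a function $\varphi$ on $(-1,1)$:
\begin{equation}\label{eq:phi}
\varphi(\tau)=(1-\tau)f\Big(\frac{1+\tau}{1-\tau}\Big),\qquad
f(x)=\frac{x+1}{2}\,\varphi\Big(\frac{x-1}{x+1}\Big).
\end{equation}
Each function is the perspective of the other restricted to a line. So $f$ is a generator exactly when $\varphi$ is convex and $\varphi(0)=0$. The choice $\varphi(\tau)=\tau^2$ gives half the triangular discrimination.

Given $\rho$ and $\sigma$, define an inner product on operators and a linear map by
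\[
\langle X,Y\rangle=\tfrac12\Tr[X^*(\rho Y+Y\sigma)],\qquad
\cH X=\tfrac12\big[(\ln\rho)X-X\ln\sigma\big].
\]
The unadorned norm $\|\cdot\|$ belongs to this inner product. It satisfies $\|X\|\le\|X\|_\infty$, and unitaries have norm one. The map $\cH$ is self-adjoint and acts on $P_iXQ_j$ as multiplication by $s_{ij}=\frac12\ln(\lambda_i/\mu_j)$. Throughout, $s$ is the spectral variable of $\cH$ and $\tau=\tanh s$.

\begin{proposition}\label{prop:basic}
Let $m$ be the spectral measure of $\cH$ at the unit vector $I$, and let $Z=\tanh(\cH)I$.
\begin{enumerate}
\item $\ol D_f(\rho\|\sigma)=\int\varphi(\tau)\,dm$ and $\int\tau\,dm=0$.
\item $Z$ is the unique solution of $\rho Z+Z\sigma=\rho-\sigma$.
\item Every symmetry $U$ has $\langle U,Z\rangle\le\TD(\rho,\sigma)$, with equality for $U=\operatorname{sign}(\rho-\sigma)$, where $\operatorname{sign}0=1$. In particular, $\TD(\rho,\sigma)^2\le\|Z\|^2=\int\tau^2\,dm$.
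\end{enumerate}
\end{proposition}
\begin{proof}
The orthogonal decomposition $I=\sum_{i,j}P_iQ_j$ gives $m=\sum_{i,j}\frac12(\lambda_i+\mu_j)\Tr[P_iQ_j]\,\delta_{s_{ij}}$. Also $\tanh s_{ij}=(\lambda_i-\mu_j)/(\lambda_i+\mu_j)$. Items 1 and 2 follow. Item 2 gives $\langle U,Z\rangle=\frac12\Tr[U(\rho-\sigma)]$, and Cauchy--Schwarz completes Item 3.
\end{proof}

\section{Pinsker Inequalities without Data Processing}\label{sec:universal}

Item 3 of Proposition~\ref{prop:basic} gives a Pinsker inequality whenever $\varphi(\tau)\ge a\tau^2$. This can lose an unbounded factor, because a classical Pinsker inequality only forces \emph{one} of $\varphi(\tau)$ and $\varphi(-\tau)$ to be large, and which one may depend on the scale of $\tau$. In this section we show that one sign at each scale suffices.

\subsection{Bounding Trace Distance with One Sign at Each Scale}

We first identify even functions of $\cH$ that can be controlled in $L^1(m)$. For real $\theta$, let $N_\theta(s)=1-\cos(\theta s)\sech s$.

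\begin{lemma}\label{lem:positive}
If $\psi(s)=|\tanh s|$ or $\psi=N_\theta$, then every symmetry $U$ satisfies
$|\re\langle U,\psi(\cH)I\rangle|\le\int\psi\,dm$.
\end{lemma}
\begin{proof}
Let $X=\sum_{i,j}(\lambda_i+\mu_j)\psi(s_{ij})P_iQ_j$. Then $\langle U,\psi(\cH)I\rangle=\frac12\Tr[UX]$ and $\int\psi\,dm=\frac12\Tr X$. It therefore suffices to show that $X+X^*\ge0$.

For a complex function $g$, set $X_g=\sum_{i,j}|g(\lambda_i)-g(\mu_j)|^2P_iQ_j$ and $G=g(\rho)-g(\sigma)$. Expanding gives $X_g+X_g^*=GG^*+G^*G\ge0$. If $\psi=N_\theta$, then $X=X_g$ for $g(\lambda)=\lambda^{(1+i\theta)/2}$. If $\psi=|\tanh|$, then $X=\int_0^\infty X_{g_y}\,dy$, where $g_y$ is the indicator of $(y,\infty)$.
\end{proof}

Let $J_0=[\frac12,\infty)$ and $J_k=[2^{-k-1},2^{1-k}]$ for $k\ge1$.

\begin{proposition}\label{prop:onesided}
There is an absolute constant $C_0$ such that, for all states $\rho,\sigma$ and all signs $e_0,e_1,\ldots\in\{\pm1\}$,
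\[
\TD(\rho,\sigma)\le2\Big(\int_B\tau^2\,dm\Big)^{1/2}+C_0\int|\tau|\,dm,
\qquad B=\bigcup_{k\ge0}e_kJ_k .
\]
\end{proposition}
\begin{proof}
Fix a smooth even function $\chi\ge0$ supported in $\frac12\le|s|\le2$, with $\sum_{k\in\mathbb Z}\chi(2^ks)=1$ for $s\neq0$. Put $\psi_k(s)=|\tau|\chi(2^ks)$ for $k\ge1$ and $\psi_0=|\tau|-\sum_{k\ge1}\psi_k$. Each $\psi_k$ is nonnegative and vanishes unless $|s|\in J_k$. Only finitely many are nonzero on the spectrum of $\cH$. Let
\[
\psi=\sum_{k\ge0}e_k\psi_k=e_0|\tau|+\sum_{k\ge1}(e_k-e_0)\psi_k .
\]
The function $\tau+\psi$ vanishes off $B$ and is at most $2|\tau|$ in modulus. For $U=\operatorname{sign}(\rho-\sigma)$, Proposition~\ref{prop:basic} and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
\TD(\rho,\sigma)\le2\Big(\int_B\tau^2\,dm\Big)^{1/2}+|\re\langle U,\psi(\cH)I\rangle| .
\end{equation}

Lemma~\ref{lem:positive} handles the term $e_0|\tau|$. For $k\ge1$, let $h_k(x)=2^k|\sinh(2^{-k}x)|\chi(x)$. These functions are smooth, even, and supported in $[-2,2]$, and their first four derivatives are bounded uniformly in $k$. By Fourier inversion,
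\[
h_k(x)=\int a_k(\theta)\cos(\theta x)\,d\theta,\qquad
\int|a_k(\theta)|(1+\theta^2)\,d\theta\le C_1,
\]
with $a_k$ real and $C_1$ absolute. Since $\int a_k=h_k(0)=0$,
\[
\psi_k(s)=2^{-k}h_k(2^ks)\sech s=-2^{-k}\int a_k(\theta)N_{2^k\theta}(s)\,d\theta .
\]
We have $N_\theta(s)\le\min\{2,(1+\theta^2)s^2/2\}$, so $N_{2^k\theta}(s)\le2(1+\theta^2)\min\{1,4^ks^2\}$. Lemma~\ref{lem:positive} now gives
\[
|\re\langle U,\psi_k(\cH)I\rangle|\le2C_1\int\min\{2^{-k},2^ks^2\}\,dm .
\]
Finally, $\sum_{k\ge1}\min\{2^{-k},2^ks^2\}\le4\min\{|s|,1\}\le8|\tau|$. Summing over $k$ in \eqref{eq:split} proves the claim with $C_0=1+32C_1$.
\end{proof}

\subsection{The Pinsker Curve of a Convex Generator}

For $v,t\in(0,1)$, define
\[
b_f(v)=\frac{\varphi(v)+\varphi(-v)}2,\qquad
\Gamma_f(t)=t^2\inf_{t\le v<1}\frac{b_f(v)}{v^2}.
\]
Here $b_f(v)$ is the classical divergence between coins with head probabilities $(1\pm v)/2$.

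\begin{theorem}\label{thm:curve}
There is an absolute constant $c_0\in(0,1)$ such that, for every generator $f$ and every $t\in(0,1)$,
\[
\Gamma_f(c_0t)\le\inf\{\ol D_f(\rho\|\sigma):\TD(\rho,\sigma)=t\}\le\Gamma_f(t).
\]
The infimum ranges over all finite dimensions, and the upper bound holds already for qubits.
\end{theorem}
\begin{proof}
For the upper bound, fix $v\in[t,1)$. Take qubit states with Bloch vectors of length $v$ at angle $2\alpha$, where $\sin\alpha=t/v$. Their trace distance is $t$. The measure $m$ has mass $\frac12\sin^2\alpha$ at each of $\tau=\pm v$ and the rest at zero. So $\ol D_f=t^2b_f(v)/v^2$.

For the lower bound, subtract from $\varphi$ a supporting line at zero. This changes neither $\ol D_f$ nor $b_f$, so we may assume $\varphi\ge0$. Set
\[
C_2=8+2C_0,\qquad c_0=\frac1{2C_2},\qquad u=c_0t,\qquad \ell=\frac{\Gamma_f(u)}{u^2},\qquad D=\ol D_f(\rho\|\sigma).
\]
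We may assume $\ell>0$.

Let $y_k=\tanh2^{-k-1}$, and choose $e_k$ so that $\varphi(e_ky_k)\ge b_f(y_k)$. On $e_kJ_k$ we have $y_k\le|\tau|\le4y_k$. If $y_k<u$, then $\tau^2\le16u^2$ there. If $y_k\ge u$, convexity gives
\[
\varphi(\tau)\ge\frac{|\tau|}{y_k}\varphi(e_ky_k)\ge\ell|\tau|y_k\ge\frac{\ell\tau^2}4 .
\]
Hence $\int_B\tau^2\,dm\le16u^2+4D/\ell$.

Next let $\Delta=\int|\tau|\,dm$. The positive and negative parts $\tau_\pm$ both have mean $\Delta/2$, and $\varphi(\tau)=\varphi(\tau_+)+\varphi(-\tau_-)$. Jensen's inequality gives $D\ge\varphi(\Delta/2)+\varphi(-\Delta/2)$. Thus either $\Delta<2u$ or $D\ge\ell\Delta^2/2$.

Substituting both estimates in Proposition~\ref{prop:onesided} yields $t\le C_2(u+\sqrt{D/\ell})$. Since $t=2C_2u$, we obtain $D\ge\ell u^2=\Gamma_f(c_0t)$.
\end{proof}

\begin{corollary}\label{cor:lift}
Every generator satisfies $c_0^2K_f\le\ol K_f\le K_f$.
\end{corollary}
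\begin{proof}
We have $b_f(v)\ge K_fv^2$, so $\Gamma_f(c_0t)\ge c_0^2K_ft^2$.
\end{proof}

\begin{example}
The generator $f(x)=\max\{1-x,0\}^2$ is raised in \cite{GZB} as a case outside the Taylor method. By analyticity, the only operator convex generator below it is zero. Here $b_f(v)=2v^2/(1+v)$, so $\Gamma_f(t)=t^2$ and $\ol D_f\ge c_0^2\TD^2$.
\end{example}

\begin{example}
For $f(x)=|x-1|/2$, the classical divergence at distance $t$ is $t$, while $\Gamma_f(t)=t^2$. So the quantum curve can have a different order from the classical one, even though the two Pinsker constants are always comparable.
\end{example}

\paragraph{Mixing Times}
Let a channel $\cE$ have a unique stationary state $\pi$. As in \cite{GZB}, let $t^{\mathbb D}_{\mathrm{mix}}(\cE,\delta)$ be the least $n$ with $\mathbb D(\cE^n(\rho),\pi)\le\delta$ for all $\rho$. For every generator with $K_f>0$, Corollary~\ref{cor:lift} gives the dimension-independent comparison
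\[
t^{\TD}_{\mathrm{mix}}(\cE,\delta)\le t^{\ol D_f}_{\mathrm{mix}}(\cE,c_0^2K_f\delta^2).
\]

\section{Undecidability of Sharp Pinsker Inequalities}\label{sec:undecidable}

In this section we show that no algorithm can tell when the loss in Corollary~\ref{cor:lift} is avoidable for a given inequality. The bound $\TD^2\le\int\tau^2\,dm$ is an equality whenever $Z$ is a positive multiple of a symmetry. We perturb $\tau^2$ slightly, lowering it near finitely many spectral values and raising it elsewhere. A pair that violates the perturbed inequality must nearly saturate the original one, and its spectrum must nearly lie in a prescribed finite set. The additive structure of that set encodes a nonlocal game.

\subsection{Background: Nonlocal Games}

A game consists of finite sets $\cX$ of questions and $\cA$ of answers, and a set $\cL\subseteq(\cX\times\cA)^2$ of losing tuples. A strategy consists of a finite-dimensional bipartite state and a POVM on each side for each question. If it produces probabilities $p(a,b|x,y)$, its \emph{loss} is $\sum_{(x,a,y,b)\in\cL}p(a,b|x,y)$. A \emph{solution} is a family of projective measurements $\{E^x_a\}_{a\in\cA}$ on one space such that $E^x_aE^y_b=0$ for all $(x,a,y,b)\in\cL$.

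\begin{fact}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}]\label{fact:mip}
There is an algorithm that maps a Turing machine $M$ to a game with the following properties. If $M$ halts on empty input, the game has a finite-dimensional solution. Otherwise, every strategy has loss at least $1/2$.
\end{fact}

To obtain this form from \cite{JNVWY}, let $\cL$ consist of the rejected tuples whose questions have positive probability. If $M$ does not halt, the value of the game is at most $1/2$, and the loss is at least the rejection probability. If $M$ halts, there is a perfect finite-dimensional synchronous strategy \cite[Section 1.2]{JNVWY}. By \cite{PSSTW}, its probabilities have the form $\operatorname{tr}(E^x_aE^y_b)$ for a tracial state on a finite-dimensional $C^*$-algebra. Passing to a quotient makes the trace faithful, and the $E^x_a$ then form a solution.

By adding unconstrained questions, we assume $|\cX|\ge6$.

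\subsection{From a Game to a Convex Generator}\label{sec:construction}

Let $V=\cX\times\cA\times\{1,2,3\}$. Partition $V$ into $n=3|\cX|\ge18$ \emph{groups} $\{(x,a,j):a\in\cA\}$. Two distinct elements \emph{conflict} if they lie in the same group, or if they are $(x,a,1)$ and $(y,b,2)$ with $(x,a,y,b)\in\cL$. Write $v\sim w$ if $v,w\in V$ are distinct and do not conflict.

Number the pairs $(x,a)$ by $\iota(x,a)=0,1,2,\ldots$, and set
\[
\kappa_{(x,a,1)}=20^{\iota(x,a)},\qquad
\kappa_{(x,a,2)}=3\cdot20^{\iota(x,a)},\qquad
\kappa_{(x,a,3)}=-4\cdot20^{\iota(x,a)} .
\]

\paragraph{Constants}
In this section $C$ denotes a number of the form $2^{a|V|}$, where $a$ is absolute and may change from line to line. The notation $O(x)$ means a quantity of size at most $Cx$. These bounds never depend on the states or their dimension. We put
\[
\eta=\frac1{n\,2^{a_*|V|}},\qquad r=\eta^7,\qquad\gamma=\eta^8,\qquad\delta=\eta^9 .
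\]
The finitely many exponents $a$ that occur below do not depend on $a_*$. We fix $a_*$ to be an absolute integer so large that $C\sqrt\eta$ is as small as each step requires. In particular, $\eta$ is computable from the game.

\paragraph{Spectral Values}
Adjoin two labels to form $V^+=V\cup\{\circ,\star\}$. Neither is related to any label by $\sim$. Define
\[
u_v=1-\frac2n+\eta\kappa_v\quad(v\in V),\qquad u_\circ=0,\qquad u_\star=-1,\qquad s_v=ru_v\quad(v\in V^+).
\]
For $v\in V$ we have $7/8\le u_v\le1-1/n$. For $v\sim w$ let $s_{vw}=\eta(\kappa_v-\kappa_w)+s_v$, and put
\[
\Sn=\{s_v:v\in V\cup\{\star\}\},\qquad
\Sf=\{s_{vw}:v\sim w\},\qquad S=\Sn\cup\Sf .
\]
Since $1/\eta$ is a multiple of $n$, we have $S\subset\gamma\mathbb Z$. The following elementary lemma is proved in the Appendix.

\begin{lemma}\label{lem:sidon}
\leavevmode
\begin{enumerate}
\item For $v,w\in V^+$, the sum $s_v+s_w$ determines the multiset $\{v,w\}$.
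\item If $s\in\Sf$, $s'\in S$, and $s+s'=s_v+s_w$ with $v,w\in V^+$, then $v\sim w$.
\item $S\cap(-S)=\emptyset$.
\end{enumerate}
\end{lemma}

\paragraph{The Generator}
Write $A^\delta$ for the closed $\delta$-neighborhood of a set $A$. Choose a polynomial $q$ with rational coefficients such that $\hat q(s)=q(\tanh s)$ satisfies
\begin{equation}\label{eq:q}
\begin{gathered}
-2\le\hat q\le2\eta^{-6}\ \text{ everywhere},\\
\hat q\le-1\ \text{ on }\Sn^{\delta/2},\qquad \hat q\le2\ \text{ on }\Sf^{\delta/2},\\
\hat q\ge1\ \text{ off }\Sn^{\delta},\qquad \hat q\ge\eta^{-6}\ \text{ off }S^{\delta}.
\end{gathered}
\end{equation}
Such a polynomial can be computed. Take the function of $s$ equal to $-\frac32$ on $\Sn^{\delta/2}$, to $\frac32$ on $\Sf^{\delta/2}$, and to $\frac32\eta^{-6}$ off $S^\delta$, and interpolate linearly. As a function of $\tau\in[-1,1]$ it is computable and has a computable Lipschitz bound. A Bernstein polynomial with rounded coefficients approximates it within $\frac12$.

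Given a rational $\xi\in(0,1)$, compute a rational $\ve\in(0,\eta^2]$ such that $\ve|(\tau^2q)''|\le\xi$ on $[-1,1]$. Let
\begin{equation}\label{eq:generator}
\varphi(\tau)=\tau^2\big(1+\ve q(\tau)\big).
\end{equation}
Then $|\varphi''-2|\le\xi$, and \eqref{eq:phi} defines a strictly convex rational generator $f$. If $\rho\ne\sigma$, put $\Lambda=\|Z\|^2$ and let $d\nu=\tau^2dm/\Lambda$ be the spectral measure of the unit vector $Z/\sqrt\Lambda$. Then
\begin{equation}\label{eq:value}
\ol D_f(\rho\|\sigma)=\Lambda\Big(1+\ve\int\hat q\,d\nu\Big).
\end{equation}

\subsection{A Solution Gives a Violation}

\begin{lemma}\label{lem:complete}
If the game has a finite-dimensional solution, then there are states $\rho\ne\sigma$ with
\[
\ol D_f(\rho\|\sigma)\le(1-\ve/5)\,\TD(\rho,\sigma)^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the states.} Let the solution act on $\mathbb C^d$. For $v=(x,a,j)$ put $E_v=E^x_a$, and let $|g_v\rangle\in\mathbb C^n$ be the basis vector indexed by its group. Set
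\[
p_v=\frac{1-u_v}2,\qquad Q_v=|g_v\rangle\langle g_v|\otimes E_v,\qquad
J=\sum_{v\in V}\sqrt{p_v}\,|g_v\rangle\otimes E_v .
\]
The $Q_v$ form a projective measurement on $\mathbb C^n\otimes\mathbb C^d$. Since $\sum_j\kappa_{(x,a,j)}=0$, we have $J^*J=\sum_vp_vE_v=I$. Thus $U_0=I-2JJ^*$ is a symmetry. From $Q_vJ=\sqrt{p_v}\,|g_v\rangle\otimes E_v$ we get
\begin{equation}\label{eq:blocks}
Q_vU_0Q_v=u_vQ_v,\qquad Q_vU_0Q_w=0\quad\text{if $v,w$ conflict.}
\end{equation}

Let $\mu_v=e^{2\eta\kappa_v}$, $\sigma_0=\sum_v\mu_vQ_v$, and $\rho_0=e^{rU_0}\sigma_0e^{rU_0}$. Because $e^{2rU_0}\ge I+2rU_0$ and $u_v>0$, we have $\Tr\rho_0>\Tr\sigma_0$. Choose $z>0$ with $(1-e^{-2r})z=\Tr\rho_0-\Tr\sigma_0$. Then $\rho_0\oplus e^{-2r}z$ and $\sigma_0\oplus z$ have the same trace. Dividing by it gives states $\rho$ and $\sigma$.

With $U=U_0\oplus(-1)$ we have $\rho e^{-rU}=e^{rU}\sigma$. Expanding $e^{\pm rU}=\cosh r\pm U\sinh r$ gives $\rho-\sigma=\tanh r\,(\rho U+U\sigma)$. By Proposition~\ref{prop:basic}, $Z=(\tanh r)U$ and $\TD(\rho,\sigma)^2=\Lambda=\tanh^2r$. Moreover, $\nu$ is the spectral measure of $U$.

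\emph{Step 2: the spectral measure.} We diagonalize $\rho_0$ to first order by a Schrieffer--Wolff rotation \cite{SW}. The $\mu_v$ lie in $[\frac12,2]$ and are at least $\eta$ apart. So
\[
T=r\sum_{v\ne w}\frac{\mu_v+\mu_w}{\mu_v-\mu_w}\,Q_vU_0Q_w
\]
is anti-Hermitian with $\|T\|_\infty=O(\eta^6)$. We have $\rho_0=\sigma_0+r(U_0\sigma_0+\sigma_0U_0)+O(r^2)$ in operator norm. The commutator $[T,\sigma_0]$ has norm $O(r)$ and cancels the off-diagonal blocks of the middle term. The remaining terms are $O(r\|T\|_\infty+r^2)$, so
\[
e^T\rho_0e^{-T}=\sum_v\mu_ve^{2ru_v}Q_v+O(\eta^{13})
\]
in operator norm. The resolvent formula for the logarithm gives $\|\ln A-\ln B\|_\infty\le4\|A-B\|_\infty$ for $A,B\ge I/4$. With $P_v=e^{-T}Q_ve^T$, it follows that
\[
\tfrac12\ln\rho_0=\sum_v(\eta\kappa_v+s_v)P_v+O(\eta^{13}).
\]

Consequently $Y_{vw}=P_vU_0Q_w$ satisfies
\[
\big\|\big(\cH-\eta(\kappa_v-\kappa_w)-s_v\big)Y_{vw}\big\|=O(\eta^{13}).
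\]
Its spectral component at distance more than $\delta/2$ from $\eta(\kappa_v-\kappa_w)+s_v$ therefore has norm $O(\eta^{13}/\delta)=O(\eta^4)$. The last direct summand is an exact eigenvector of $\cH$ with eigenvalue $s_\star=-r$.

Since $\|P_v-Q_v\|_\infty=O(\eta^6)$, equation \eqref{eq:blocks} gives
\[
U=\Big(\sum_vY_{vv}\Big)\oplus(-1)+\sum_{v\sim w}Y_{vw}+O(\eta^6).
\]
Up to $O(\eta^4)$, the first term has spectrum in $\Sn^{\delta/2}$ and the second in $\Sf^{\delta/2}$. The first term is within $O(\eta^6)$ of the Hermitian operator $(\sum_vu_vQ_v)\oplus(-1)$, whose square is at least $(7/8)^2I$. Hence $\nu(\Sn^{\delta/2})\ge3/4$, and $\nu$ has mass $O(\eta^8)$ off $S^{\delta/2}$. By \eqref{eq:q},
\[
\int\hat q\,d\nu\le-\tfrac34+2\cdot\tfrac14+O(\eta^2)\le-\tfrac15 .
\]
The claim follows from \eqref{eq:value}.
\end{proof}

\subsection{A Violation Gives a Strategy}

The converse must cover arbitrary states. The divergence only sees ratios of their eigenvalues, so we recover the projections $Q_v$ as Fourier coefficients of $\rho^{i\theta/2}\sigma^{-i\theta/2}$.

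\begin{lemma}\label{lem:sound}
Suppose that $\ol D_f(\rho\|\sigma)<\TD(\rho,\sigma)^2$. Then $\rho$ and $\sigma$ do not commute, and the game has a strategy with loss less than $1/2$.
\end{lemma}
\begin{proof}
Put $t=\TD(\rho,\sigma)>0$ and $U=\operatorname{sign}(\rho-\sigma)$.

\emph{Step 1: spectral concentration.} Since $t^2\le\Lambda$ and $\hat q\ge-2$, equation \eqref{eq:value} gives $\int\hat q\,d\nu<0$ and $t^2>(1-2\ve)\Lambda$. By \eqref{eq:q},
\begin{equation}\label{eq:nu}
\nu(\Sn^\delta)>\tfrac13,\qquad\nu(\mathbb R\setminus S^\delta)\le2\eta^6 .
\end{equation}
The first inequality implies $\Lambda\le3(r+\delta)^2\le4r^2$. Also,
\begin{equation}\label{eq:UZ}
\|U-Z/t\|^2=\Lambda/t^2-1\le3\eta^2 .
\end{equation}

For $s\in\gamma\mathbb Z$, let $\Pi_s$ be the spectral projection of $\cH$ onto $[s-\delta,s+\delta]$. These intervals are disjoint. The $m$-mass off $(S\cup\{0\})^\delta$ is at most $2\eta^6\Lambda/\tanh^2\delta=O(\eta^2)$. The $m$-mass of $\Sf^\delta$ is $O(\Lambda/\eta^2)$. Together with \eqref{eq:nu} and \eqref{eq:UZ}, this gives
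\begin{equation}\label{eq:conc}
I=\sum_{v\in V^+}\Pi_{s_v}I+O(\eta),\qquad U=\sum_{s\in S}\Pi_sU+O(\eta)
\end{equation}
in the norm $\|\cdot\|$.

Put $m_v=\|\Pi_{s_v}I\|^2$. The integral of $|\tau|\,dm$ off $S^\delta$ is at most $(2\eta^6\Lambda)^{1/2}$, and over $\Sf^\delta$ it is $O(\Lambda/\eta)$. Both are $O(r\eta)$. On the interval around $s_v$ we have $\tau=ru_v+O(r\eta)$. Since $\int\tau\,dm=0$, we conclude that
\begin{equation}\label{eq:mean}
\sum_{v\in V^+}u_vm_v=O(\eta),\qquad\sum_{v\in V^+}m_v=1+O(\eta).
\end{equation}

\emph{Step 2: rules for approximate identities.} Write $\Omega=\sigma^{1/2}$ and $\|X\|_\sigma=\|X\Omega\|_2\le\sqrt2\|X\|$. Call $X$ \emph{tame} if $\|X\|_\infty\le C$ and $\|[X,\Omega]\|_2=O(\eta)$. Sums, products, adjoints, and averages of tame operators are tame. For tame $A$ and $X$,
\begin{equation}\label{eq:rules}
\|AX\|_\sigma\le C\|X\|_\sigma,\qquad
\|XA\|_\sigma\le C\|X\|_\sigma+O(\eta),\qquad
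\|X^*\|_\sigma\le\|X\|_\sigma+O(\eta).
\end{equation}
Moreover, $|\Tr[\sigma X]|\le\|X\|_\sigma$ and $\Tr[\sigma AX]=\Tr[\sigma XA]+O(\eta)$.

Write $X\approx Y$ for $\|X-Y\|_\sigma=O(\eta)$. By \eqref{eq:rules}, we may add such relations between tame operators, multiply them, and take their adjoints. Below, all products have absolutely bounded length and all sums have polynomially many terms in $|V|$, so the constants keep the form $2^{a|V|}$.

Define the unitaries
\[
W(\theta)=e^{i\theta\cH}I=\rho^{i\theta/2}\sigma^{-i\theta/2},\qquad
U(\theta)=e^{i\theta\cH}U=\rho^{i\theta/2}U\sigma^{-i\theta/2}.
\]
We claim that they are tame, uniformly in $\theta$. The scalar bound $(\sqrt\lambda-\sqrt\mu)^2\le(\lambda-\mu)^2/(\lambda+\mu)$ gives
\[
\|\rho^{1/2}X-X\Omega\|_2\le\sqrt2\,\|\tanh(\cH)X\| .
\]
The right side is unchanged when $X$ is replaced by $e^{i\theta\cH}X$. For $X=I$ it is $O(r)$, which also bounds $\|\rho^{1/2}-\Omega\|_2$. For $X=U$ it is $O(\eta)$, by \eqref{eq:conc} and $S\subset[-C\eta,C\eta]$. The claim follows.

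\emph{Step 3: approximate projections.} From now on $\theta\in[0,2\pi/\gamma]$, and $\mathbb E$ denotes the average over this interval. The functions $e^{is\theta}$, $s\in\gamma\mathbb Z$, are orthonormal for $\mathbb E$. Define the tame contractions
\[
Q_v=\mathbb E\,e^{-is_v\theta}W(\theta)\quad(v\in V^+),\qquad
U_s=\mathbb E\,e^{-is\theta}U(\theta)\quad(s\in S).
\]
On the range of $\Pi_s$, the map $e^{i\theta\cH}$ differs from $e^{is\theta}$ by at most $\theta\delta\le2\pi\eta$. Apply $e^{i\theta\cH}$ to \eqref{eq:conc} and take Fourier coefficients. This gives $Q_v\approx\Pi_{s_v}I$, $U_s\approx\Pi_sU$, and
\begin{equation}\label{eq:fourier}
W(\theta)\approx\sum_{v\in V^+}e^{is_v\theta}Q_v,\qquad
U(\theta)\approx\sum_{s\in S}e^{is\theta}U_s .
\end{equation}
Since $\|\Pi_{s_v}I\|_\sigma^2$ is the integral of $(1-\tau)\,dm$ over the interval around $s_v$, we also have $\|Q_v\|_\sigma^2=m_v+O(\eta)$.

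By Lemma~\ref{lem:sidon}(1), the differences $s_w-s_v$ with $v\ne w$ are nonzero and distinct. Taking Fourier coefficients in $W(\theta)^*W(\theta)=I$ therefore gives $Q_v^*Q_w\approx0$ for $v\ne w$. Setting $\theta=0$ in \eqref{eq:fourier} gives $\sum_wQ_w\approx I$. Hence $Q_v^*\approx Q_v^*Q_v$, which is Hermitian. We obtain
\begin{equation}\label{eq:pvm}
Q_v^*\approx Q_v,\qquad Q_vQ_w\approx\mathbf 1_{v=w}Q_v,\qquad\sum_{v\in V^+}Q_v\approx I .
\end{equation}

\emph{Step 4: the blocks of $U$.} Because $U$ is Hermitian, we have the exact identity
\[
U(\theta)=W(\theta)\,U(\theta)^*\,W(\theta).
\]
Multiplying by $Q_v$ and $Q_w$ and using \eqref{eq:fourier} and \eqref{eq:pvm} gives
\[
Q_vU(\theta)Q_w\approx\sum_{s'\in S}e^{i(s_v+s_w-s')\theta}Q_vU_{s'}^*Q_w .
\]
So $Q_vU_sQ_w\approx0$ unless $s_v+s_w-s\in S$. By Lemma~\ref{lem:sidon}(2) and (3),
\begin{equation}\label{eq:farzero}
Q_vU_sQ_w\approx0\quad(s\in\Sf,\ v\not\sim w),\qquad Q_\circ UQ_\circ\approx0 .
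\end{equation}
Here $v\not\sim w$ includes the case $v=w$.

Let $\beta=t/r\in(0,2]$. Apply $\Pi_{s_v}$ to $Z=tU+O(r\eta)$, which follows from \eqref{eq:UZ}. Since $\Pi_{s_v}Z=ru_v\Pi_{s_v}I+O(r\eta)$, we get
\begin{equation}\label{eq:near}
\beta U_{s_v}\approx u_vQ_v\qquad(v\in V\cup\{\star\}).
\end{equation}
Thus $\|Q_v\|_\sigma\le C(\beta+\eta)$ for $v\ne\circ$, and so $\|I-Q_\circ\|_\sigma\le C(\beta+\eta)$. By \eqref{eq:rules} and \eqref{eq:farzero},
\[
1=\|U\|_\sigma\le\|Q_\circ UQ_\circ\|_\sigma+C(\beta+\eta)\le C(\beta+\eta).
\]
Hence $\beta\ge1/C$, and we may divide \eqref{eq:near} by $\beta$. Combining it with $U\approx\sum_sU_s$, \eqref{eq:pvm}, and \eqref{eq:farzero} yields
\begin{equation}\label{eq:QUQ}
Q_vUQ_w\approx\mathbf 1_{v=w}\frac{u_v}\beta Q_v\qquad(v,w\in V^+,\ v\not\sim w).
\end{equation}

For $v\in\{\circ,\star\}$ this holds for all $w$, so $Q_vU\approx(u_v/\beta)Q_v$. As $U^2=I$, it follows that $Q_v\approx(u_v/\beta)^2Q_v$. For $v=\circ$ this says $Q_\circ\approx0$, so $m_\circ=O(\eta)$. Now \eqref{eq:mean}, with $\frac12\le u_v\le1$ on $V$, gives
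\begin{equation}\label{eq:star}
\tfrac13-C\eta\le m_\star\le\tfrac12+C\eta,\qquad\sum_{v\in V}m_v\ge\tfrac12-C\eta .
\end{equation}
In particular $\|Q_\star\|_\sigma\ge\frac12$. The relation $Q_\star\approx\beta^{-2}Q_\star$ then forces $\beta=1+O(\eta)$.

This already proves the first claim. If $\rho$ and $\sigma$ commuted, then $U$ would commute with every $Q_v$. Equation \eqref{eq:QUQ} would give $Q_v\approx u_v^2Q_v$ for $v\in V$. Since $1-u_v^2\ge1/n$, we would have $Q_v\approx0$ for all $v\in V$, contradicting \eqref{eq:star}.

\emph{Step 5: an approximate solution.} Let $E=(I-U)/2$, a tame projection. Step 4 gives
\[
Q_\star E\approx EQ_\star\approx Q_\star,\qquad
Q_vEQ_w\approx\frac{\mathbf 1_{v=w}}nQ_v\quad(v,w\in V,\ v\not\sim w).
\]
Put $F=E-Q_\star$ and $R_v=nEQ_v^*Q_vE\ge0$ for $v\in V$. These relations, \eqref{eq:pvm}, and $Q_\circ\approx0$ imply
\begin{equation}\label{eq:R}
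F\approx F^*\approx F^2,\qquad R_vF\approx R_v,\qquad
\sum_{v\in V}R_v\approx nF,\qquad R_vR_w\approx\mathbf 1_{v=w}R_v\quad(v\not\sim w).
\end{equation}
Approximate cyclicity gives $\Tr[\sigma R_v]=n\Tr[\sigma Q_vEQ_v]+O(\eta)=m_v+O(\eta)$. By \eqref{eq:star} and \eqref{eq:R},
\begin{equation}\label{eq:Fnorm}
\|F\|_\sigma^2=\frac1n\sum_{v\in V}m_v+O(\eta)\ge\frac1{3n}.
\end{equation}

For a group $g$, let $R_g=\sum_{v\in g}R_v$. Distinct members of a group conflict, so \eqref{eq:R} gives $(F-R_g)^*(F-R_g)\approx F-R_g$. There are exactly $n$ groups, so $\sum_g(F-R_g)\approx0$. Taking expectations in $\sigma$ and summing over $g$, we find
\begin{equation}\label{eq:groups}
\sum_g\|F-R_g\|_\sigma^2=O(\eta).
\end{equation}

\emph{Step 6: a strategy.} Let $G_g=2(I+R_g)^{-1}$. It is tame, since $[G_g,\Omega]=-\frac12G_g[R_g,\Omega]G_g$. For $v\in g$ we have $R_v(I+R_g)\approx2R_v$, and hence $G_gR_vG_g\approx R_v$. These positive operators satisfy
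\[
\sum_{v\in g}G_gR_vG_g=4R_g(I+R_g)^{-2}\le I .
\]
Add the remainder to one of them to obtain an exact POVM $\{A_v\}_{v\in g}$ of tame operators. The remainder times $F$ is $\approx F-R_g$. By \eqref{eq:groups}, $\|A_vF-R_v\|_\sigma=O(\sqrt\eta)$ for every $v$. If $v$ and $w$ conflict, then \eqref{eq:rules} and \eqref{eq:R} give
\begin{equation}\label{eq:AFA}
\|A_vFA_w\|_\sigma=\|(A_vF)(A_wF)^*\|_\sigma+O(\eta)=\|R_vR_w\|_\sigma+O(\sqrt\eta)=O(\sqrt\eta).
\end{equation}

The space of matrices with the Hilbert--Schmidt inner product is a bipartite system, on which the two parties act by left and right multiplication. Let them share the unit vector $\Psi=F\Omega/\|F\|_\sigma$. On question $x$ the first party measures $\{A_{(x,a,1)}\}_a$, and on question $y$ the second measures $\{A_{(y,b,2)}\}_b$. For a losing tuple, $v=(x,a,1)$ and $w=(y,b,2)$ conflict. By tameness, \eqref{eq:Fnorm}, and \eqref{eq:AFA},
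\[
p(a,b|x,y)=\Tr[\Psi^*A_v\Psi A_w]\le\|A_v\Psi A_w\|_2
\le\frac{\|A_vFA_w\|_\sigma+O(\eta)}{\|F\|_\sigma}=O(\sqrt\eta).
\]
There are at most $|V|^2$ losing tuples, so the loss is $O(\sqrt\eta)<1/2$.
\end{proof}

\subsection{The Reduction and Its Consequences}

\begin{theorem}\label{thm:undecidable}
There is an algorithm with the following input and output. The input is a Turing machine $M$ and a rational $\xi\in(0,1)$. The output is a rational $\ve>0$ and a polynomial $\varphi$ with rational coefficients, such that $\varphi(0)=\varphi'(0)=0$ and $|\varphi''-2|\le\xi$ on $[-1,1]$. The strictly convex rational generator $f$ given by \eqref{eq:phi} satisfies the following.
\begin{enumerate}
\item $K_f\ge1$.
\item If $M$ does not halt on empty input, then $\ol K_f\ge1$.
\item If $M$ halts on empty input, then $\ol K_f\le1-\ve/5$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply the construction of Section~\ref{sec:construction} to the game of Fact~\ref{fact:mip}, and output \eqref{eq:generator}. Item 1 is the first claim of Lemma~\ref{lem:sound}. Item 2 follows from its second claim. Item 3 is Lemma~\ref{lem:complete}.
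\end{proof}

Any halting machine shows that one cannot take $c_0=1$ in Theorem~\ref{thm:curve} or Corollary~\ref{cor:lift}.

\begin{corollary}\label{cor:undecidable}
Consider strictly convex generators that are rational functions with rational coefficients and satisfy $K_f\ge1$.
\begin{enumerate}
\item Deciding whether $\ol D_f\ge\TD^2$ in all finite dimensions is $\mathrm{coRE}$-complete.
\item No algorithm, given $f$ and a rational precision, approximates $\ol K_f$ to that precision.
\item There is no computable function $d(f)$ such that, whenever $\ol D_f\ge\TD^2$ fails, it fails in dimension at most $d(f)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In a fixed dimension, the existence of a violation is a first-order statement over the reals, whose variables are the eigenvalues and eigenvectors of $\rho$, $\sigma$, and $\rho-\sigma$. It is decidable by Tarski's theorem. Searching through the dimensions places the problem in $\mathrm{coRE}$, and Theorem~\ref{thm:undecidable} gives hardness. A bound as in Item 3 would make this search finite. Approximating $\ol K_f$ within $\ve/20$ would decide whether $M$ halts.
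\end{proof}

The definitions of $\cH$, $m$, and $Z$ also make sense for bounded invertible densities in a von Neumann algebra with a finite faithful normal trace. There, $\int\varphi(\tau)\,dm$ is the usual Petz divergence defined through the relative modular operator.

\begin{corollary}\label{cor:vn}
There is a strictly convex rational generator $f$ for which $\ol D_f\ge\TD^2$ holds for all density matrices, but fails for two bounded invertible densities in a tracial von Neumann algebra.
\end{corollary}

The proof is in the Appendix. Two questions remain open. We do not know the best value of $c_0$. We also do not know whether the Pinsker constant stays uncomputable when a fixed, sufficiently small relative error is allowed.

\appendices
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sidon}]
We first show that $\kappa_v+\kappa_w$ determines $\{v,w\}$ for $v,w\in V$. This sum has a base-$20$ expansion with digits in $[-8,6]$, and such an expansion is unique. If two digits are nonzero, they identify $v$ and $w$. Otherwise the single nonzero digit is one of $2,4,-3,6,-1,-8$, which are the six distinct pairwise sums of $1,3,-4$.

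For Item 1, put $u=1-2/n\in[8/9,1)$. According to whether each of $v,w$ lies in $V$, equals $\circ$, or equals $\star$, the sum $u_v+u_w$ is within $O(\eta)$ of one of
\[
2u,\quad u,\quad0,\quad-2/n,\quad-1,\quad-2 .
\]
These numbers are at least $2/n$ apart, so the sum determines the case. The remainder then determines the labels in $V$, by the previous paragraph.

For Item 2, each element of $S$ has the form $\eta j+s_y$ with $j$ an integer and $|s_y|\le r$. We have $j\ne0$ exactly for the elements of $\Sf$. Since $4r<\eta$, the equation $s+s'=s_v+s_w$ forces the two integers to cancel. If $s=s_{yz}$, then $s'=s_{y'z'}$ with $\kappa_y+\kappa_{y'}=\kappa_z+\kappa_{z'}$. As $y\ne z$, the first paragraph gives $(y',z')=(z,y)$. So $s_v+s_w=s_y+s_z$, and Item 1 gives $\{v,w\}=\{y,z\}$. Hence $v\sim w$.

For Item 3, write $0=s_\circ+s_\circ$. Item 1 excludes $s+s'=0$ for $s,s'\in\Sn$, and Item 2 excludes the other cases.
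\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vn}]
For a given game, consider functions $\operatorname{tr}$ from words in the symbols $E^x_a$ to the closed unit disc, extended linearly. Require that $\operatorname{tr}(1)=1$, that $\operatorname{tr}$ is cyclic, that it respects the relations of projective measurements, that all finite matrices $(\operatorname{tr}(w^*w'))_{w,w'}$ are positive semidefinite, and that $\operatorname{tr}(E^x_aE^y_b)=0$ on $\cL$.

This is a computable list of closed semialgebraic conditions, each involving finitely many words. If no such function exists, compactness shows that a finite part of the list is infeasible, and Tarski's theorem detects this. So the machines whose game admits no such function form a recursively enumerable set. By Fact~\ref{fact:mip}, this set contains no halting machine. It cannot contain every non-halting machine, since those are not recursively enumerable.

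Choose a non-halting $M$ whose game admits such a function. The GNS construction gives a solution in a von Neumann algebra $\mathcal N$ with a faithful normal tracial state. The proof of Lemma~\ref{lem:complete} uses only finite algebraic identities, operator norm estimates, and the spectral theorem. It therefore applies in $(M_n\otimes\mathcal N)\oplus\mathbb C$ and produces a violating pair of bounded invertible densities. By Item 2 of Theorem~\ref{thm:undecidable}, there is no violating pair of density matrices.
\end{proof}

\end{document}
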